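\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\tph}{\tilde{\boldsymbol{\phi}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\err}{err}

\title{Subspace Banzhaf: A Query-Optimal Estimator for Banzhaf Values\\ That Is Unaffected by the Largest Interactions}
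\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banzhaf values score the $n$ inputs of a black-box set function, and the cost of estimating them is measured in evaluations of that function. Kernel Banzhaf (Liu et al.) uses $O(n\log\frac n\delta+\frac n{\epsilon\delta})$ evaluations. With probability $1-\delta$, its squared error is at most $\epsilon$ times the normalized residual of the best linear fit, a quantity to which every interaction between inputs contributes. We give an estimator whose squared error is at most $\epsilon$ times what remains of this residual \emph{after the $k$ largest interactions are deleted}. These interactions are unknown and may have any order and magnitude. The estimator makes
\[
O\Big(\min\Big\{2^n,\ \frac{n+\log(1/\epsilon)\log(1/\delta)}{\epsilon}+k\log\frac n\delta\Big\}\Big)
\]
non-adaptive evaluations. We prove a matching lower bound against adaptive algorithms for all $0\le k\le\delta2^n/n$. The case $k=0$ determines the query complexity of the original guarantee jointly in $n$, $\epsilon$ and $\delta$.
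\end{abstract}

\section{Introduction}

Many questions about a machine learning model can be phrased through a set function $v:2^{[n]}\to\Rl$. The players $1,\dots,n$ are features or training points, and $v(S)$ is the prediction or accuracy obtained from the players in $S$. The \emph{Banzhaf value} \cite{banzhaf} of player $i$ is its mean effect on a uniformly random coalition,
\[
\phi_i=\frac1{2^{n-1}}\sum_{S\subseteq[n]\setminus\{i\}}[v(S\cup\{i\})-v(S)].
\]
Each evaluation of $v$ runs or retrains a model. One therefore wants to estimate $\ph=(\phi_1,\dots,\phi_n)$ from as few evaluations as possible.

The standard guarantees for Monte Carlo estimators scale with $\max_S v(S)^2$ \cite{wang,adalina}. Liu et al.\ \cite{liu} obtained a guarantee that adapts to $v$. They write $\ph$ as the solution of a least squares problem with a $2^n\times n$ matrix $\bA$ and target $\bb=(v(S))_S$, and their Kernel Banzhaf algorithm solves a subsample of it. Their main theorem states that $O(n\log\frac n\delta+\frac n{\epsilon\delta})$ evaluations give, with probability $1-\delta$,
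\begin{equation}\label{eq:old}
\|\bA\tph-\bb\|_2^2\le(1+\epsilon)\|\bA\ph-\bb\|_2^2 .
\end{equation}
The active regression algorithm of Chen and Price \cite{chenprice} achieves \eqref{eq:old} with $O(n/\epsilon)$ evaluations at constant confidence. Median-type boosting \cite{hsu} turns this into $O(n\log(1/\delta)/\epsilon)$.

The weakness of \eqref{eq:old} is that a few strong interactions make the residual $\|\bA\ph-\bb\|_2^2$ large. Much of the later work on Banzhaf and Shapley values addresses this by fitting richer surrogates, such as tree ensembles \cite{regmsr}, polynomials \cite{polyshap,oddshap} and sparse Fourier expansions \cite{spex}. Other work uses designs that are exact up to a fixed interaction order \cite{arrayshap}. These approaches need the important interactions to lie in a prescribed family, or to be found. Finding them is costly: sparse Walsh--Hadamard transforms spend on the order of $n$ evaluations per interaction of unrestricted order \cite{scheibler}.

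\paragraph{Our Contributions.}
We determine how many evaluations it takes to remove the $k$ largest interactions from the error. The price is $\Theta(\log(n/\delta))$ per interaction, and it is added to the price of accuracy. Our estimator, \emph{Subspace Banzhaf}, does not need to identify the interactions. It restricts $v$ to a small random affine subspace that nearly preserves the Banzhaf values, and it learns a surrogate on that subspace only.
\begin{enumerate}
\item We prove that $O\big(\frac{n+\log(1/\epsilon)\log(1/\delta)}\epsilon+k\log\frac n\delta\big)$ non-adaptive evaluations suffice for a version of \eqref{eq:old} whose excess error omits the $k$ largest interactions (Theorem~\ref{thm:upper}). No assumption is made on $v$.
\item We prove that each of the three terms is necessary, even with adaptivity, as long as the total is below $2^n$ and $k\le\delta2^n/n$ (Theorem~\ref{thm:lower}).
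\item For games whose interactions are bounded in $\ell_1$, including tree-ensemble games, we deduce that the cost of error $\eta$ grows as $1/\eta$ (Corollary~\ref{cor:l1}). The guarantee \eqref{eq:old} gives $1/\eta^2$.
\end{enumerate}

\section{Background}

Throughout, $n\ge2$, $0<\epsilon\le1/2$, $0<\delta\le1/10$, and $k\ge0$ is an integer. We write $\log$ for the base-two logarithm. All hidden constants are absolute. An estimator is \emph{non-adaptive} if it chooses every set it evaluates before seeing any value.

Encode $S\subseteq[n]$ by the vector $z\in\F^n$ with $z_i=0$ exactly when $i\in S$. Define the sign vector $x=x(z)$ by $x_i=(-1)^{z_i}$. For a function on a finite set, $\E$ is the uniform average and $\|f\|^2=\E f^2$. The parities $\chi_T=\prod_{i\in T}x_i$ form an orthonormal basis \cite{odonnell}, so $v=\sum_T\hat v(T)\chi_T$ with $\hat v(T)=\E[v\chi_T]$. The coefficients with $|T|\ge2$ are the \emph{interactions} of $v$. The coefficients with $|T|=1$ give the Banzhaf values:
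\[
\ph=2\theta,\qquad\text{where }\theta=\E[v\,x].
\]
On an auxiliary space $\F^d$ we write $\psi_\xi(y)=(-1)^{\xi\cdot y}$ for the character with \emph{frequency} $\xi$.

\textbf{Paired Sampling.} The odd part of $v$ is $f(S)=\frac12[v(S)-v([n]\setminus S)]$. It retains the coefficients of $v$ with $|T|$ odd and no others, so it has the same Banzhaf values. Passing to $f$ doubles the number of evaluations. This is the known mechanism behind paired sampling \cite{covert,oddshap,adalina}.

\section{Subspace Banzhaf}

We first define the error benchmark, then describe the estimator, and finally state the upper and lower bounds. Their proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Sparse Regression Formulation}

The $i$th column of the matrix $\bA$ in \cite{liu} lists the values of $x_i/2$. Define
\[
\sigma_k^2=\min_{|H|\le k}\ \sum_{\substack{T\notin H\\|T|\neq1}}\hat v(T)^2,
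\qquad
\tau_k^2=\min_{|H|\le k}\ \sum_{\substack{T\notin H\\|T|\ge3\text{ odd}}}\hat v(T)^2,
\]
where $H$ ranges over families of subsets of $[n]$. Thus $2^n\sigma_k^2$ is the least squares residual after the best $k$ parity columns are appended to $\bA$. The quantity $\tau_k$ is the analogue for the odd part of $v$. Clearly $\tau_k\le\sigma_k\le\sigma_0$.

\begin{fact}[cf.\ \cite{liu}]\label{fact:equiv}
We have $\|\bA\ph-\bb\|_2^2=2^n\sigma_0^2$. For every $\tph\in\Rl^n$,
\[
\|\bA\tph-\bb\|_2^2=\|\bA\ph-\bb\|_2^2+2^{n-2}\|\tph-\ph\|_2^2 .
\]
\end{fact}
\begin{proof}
By Parseval's identity, $2^{-n}\|\bA\tph-\bb\|_2^2=\|\ip{\tph/2}{x}-v\|^2=\|\tph/2-\theta\|_2^2+\sigma_0^2$.
\end{proof}

So \eqref{eq:old} is equivalent to $\|\tph-\ph\|_2^2\le4\epsilon\sigma_0^2$. In the notation of \cite{liu}, $4\sigma_0^2=\gamma\|\ph\|_2^2$. We will replace $\sigma_0$ by $\tau_k$.

\subsection{The Subspace Banzhaf Algorithm}\label{sec:alg}

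The algorithm works on a random affine image of $\F^d$, where $2^d=k\cdot\mathrm{poly}(n/\delta)$. On a space of this size, sparse recovery costs $O(\log(n/\delta))$ evaluations per coefficient. Paying this price for the $n$ linear coefficients would be too expensive when $k<n$. In that case we add directions to the subspace along which second differences cancel every linear function. After the large interactions are subtracted, a robust regression recovers the linear part.

Set
\[
L=\lceil\log(1/\delta)\rceil,\qquad R=\lceil\log(n/\delta)\rceil,\qquad m_0=\frac{n+L\log(1/\epsilon)}\epsilon .
\]
Replace $k$ by the least power of four that is at least $\max\{k,m_0/R\}$. This can only decrease $\tau_k$. Since $m_0\ge R$, it changes $m_0+kR$ by at most a constant factor. We now have $kR\ge m_0$, and our budget is $O(kR)$. Let $J=41R$ if $k<n$ and $J=0$ otherwise. Put
\[
d_0=\log k+5R,\quad d=d_0+2J,\quad N_0=2^{d_0},\quad N=2^d,\quad K=32L,\quad s_0=\lceil150(1+n/L)\rceil .
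\]
Let $s$ be the least power of two that is at least $m_0/L$. The following steps are applied to the odd part $f$ of $v$. All random choices are independent.

\paragraph{Step 1: Restrict.}
Draw $z_0\in\F^n$ and $M_0\in\F^{n\times d_0}$ uniformly. For each $\ell\in[J]$, give every player one of three colors uniformly at random, and let $a_\ell,a'_\ell\in\F^n$ indicate the first two color classes. Append these $2J$ columns to $M_0$ to obtain $M\in\F^{n\times d}$. For $y\in\F^d$ define
\[
F(y)=f(z_0+My),\qquad X(y)=x(z_0+My).
\]
Let $e_\ell,e'_\ell\in\F^d$ be the unit vectors that index the columns $a_\ell,a'_\ell$. The $\ell$th \emph{filter} is the operator
\[
(D_\ell F)(y)=\tfrac14\big[F(y)-F(y+e_\ell)-F(y+e_\ell')+F(y+e_\ell+e'_\ell)\big].
\]
If $\xi\cdot e_\ell=\xi\cdot e'_\ell=1$, then $D_\ell\psi_\xi=\psi_\xi$, and we say that the filter \emph{passes} $\xi$. Otherwise $D_\ell\psi_\xi=0$. When $J=0$, the only filter is the identity, which passes everything. Let $\mathcal V\subseteq\F^d$ be the set of \emph{visible} frequencies, meaning those passed by at least one ninth of the filters.

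\paragraph{Step 2: Peel.}
Start from the function $h=0$ on $\F^d$. For $j=0,1,\dots,\log_4(4k)$, run one round with
\[
k_j=4k/4^j,\qquad B_j=8\cdot2^jk_j,\qquad r_j=\big\lceil648\ln\big(2^{j+3}N/(k_j\delta)\big)\big\rceil .
\]
A round consists of $r_j$ trials. Each trial draws a filter $D$, a point $y_0\in\F^d$ and a matrix $P\in\F^{d\times\log B_j}$, all uniformly. For each $\xi\in\mathcal V$ that $D$ passes, it casts the \emph{vote}
\[
\frac1{B_j}\sum_{t\in\F^{\log B_j}}\big(D(F-h)\big)(y_0+Pt)\,\psi_\xi(y_0+Pt).
\]
Let $\tilde w_\xi$ be the median vote for $\xi$, or $0$ if there is no vote. Let $\cK$ contain the $\min\{2k_j,|\mathcal V|\}$ visible frequencies with the largest $|\tilde w_\xi|$. End the round by adding $\sum_{\xi\in\cK}\tilde w_\xi\psi_\xi$ to $h$.

\paragraph{Step 3: Fit.}
Draw $K$ blocks of $s_0$ uniform points of $\F^d$. Choose $3K/4$ of the blocks and a vector $\beta_0\in\Rl^n$ that jointly minimize the sum of $(F-h-\ip{\beta_0}X)^2$ over the chosen blocks. Set $\rho=F-h-\ip{\beta_0}X$.

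\paragraph{Step 4: Correct.}
Draw $K$ new blocks of $s$ uniform points of $\F^d$, and let $Z_b$ be the average of $\rho X$ over block $b$. Let $\tilde\mu$ minimize
\[
\Phi(\nu)=\max_{I\subseteq[K],\ |I|=K/2}\operatorname{dist}\big(\nu,\operatorname{conv}\{Z_b:b\in I\}\big).
\]
Return $\tph=2\tilde\theta$, where $\tilde\theta=\E[hX]+\beta_0+\tilde\mu$.

\medskip
Several components are borrowed. The votes use the subspace hashing of Goldreich and Levin \cite{gl} with the medians of CountSketch \cite{ccf}. The shrinking rounds follow Gilbert et al.\ \cite{glps} and Hassanieh et al.\ \cite{hikp}. Step 3 is a blockwise form of least trimmed squares \cite{rousseeuw}, and Step 4 is a median-of-means estimator in the manner of Lugosi and Mendelson \cite{lm}. Correcting a surrogate by sampling its residual is the idea of Regression MSR \cite{regmsr}. What we add is the filtered restriction, together with a proof that so small a subspace supports regression at the optimal rate.

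\paragraph{Time Complexity.}
Since $\log(N/k)\le87R$, Step 2 evaluates $f$ at most $\sum_j4B_jr_j=\sum_jO(k2^{-j}(R+j))=O(kR)$ times. Steps 3 and 4 use $K(s_0+s)=O(m_0)$ evaluations. The algorithm knows $h$ and $\beta_0$ explicitly, so no evaluation point depends on an observed value. Both $N$ and $2^K$ are polynomial in $n,k,1/\epsilon,1/\delta$. The computation therefore consists of polynomially many arithmetic operations and one second-order cone program of polynomial size. The exponents are large, and we have not optimized them.

\subsection{Approximation Guarantees}

Define
\[
m^*=\min\Big\{2^n,\ \frac{n+\log(1/\epsilon)\log(1/\delta)}{\epsilon}+k\log\frac n\delta\Big\}.
\]
Subspace Banzhaf runs Steps 1--4 with $\epsilon$ and $\delta$ divided by a sufficiently large absolute constant. If that would take more than $2^n$ evaluations, it reads all of $v$ instead.

\begin{theorem}[Upper Bound]\label{thm:upper}
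Subspace Banzhaf makes $O(m^*)$ non-adaptive evaluations. For every $v:2^{[n]}\to\Rl$, with probability at least $1-\delta$,
\[
\|\tph-\ph\|_2^2\le4\epsilon\,\tau_k^2,
\qquad\text{equivalently}\qquad
\|\bA\tph-\bb\|_2^2\le\|\bA\ph-\bb\|_2^2+\epsilon\,2^n\tau_k^2 .
\]
In particular, \eqref{eq:old} holds.
\end{theorem}

If $\log(1/\epsilon)>n$, then $2^n\le n/\epsilon$. Hence we always have $m^*=O(n\log(1/\delta)/\epsilon+k\log(n/\delta))$. At constant confidence, the usual budget $O(n/\epsilon)$ thus removes the largest $n/(\epsilon\log n)$ interactions from the error. A larger budget reduces both $\epsilon$ and $\tau_k$, which gives a faster rate.

\begin{corollary}\label{cor:l1}
Let $\Gamma=\sum_{|T|\ge2}|\hat v(T)|$ and $0<\eta\le1$. Then $O(n+\sqrt{n\log n}/\eta)$ evaluations give $\|\tph-\ph\|_2\le\eta\Gamma$ with probability at least $9/10$.
\end{corollary}
\begin{proof}
Every coefficient counted in $\tau_k^2$ has magnitude at most $\Gamma/k$, so $\tau_k^2\le\Gamma^2/k$. Apply Theorem~\ref{thm:upper} with $\epsilon=\min\{1/2,\eta\sqrt{n/\log n}\}$ and $k=\lceil4\epsilon/\eta^2\rceil$.
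\end{proof}

For the marginal feature attribution game of a tree ensemble, $\Gamma$ is at most the sum of the absolute leaf values, whatever the depth. Indeed, for a fixed background point, the coalitions that reach a given leaf form a subcube or the empty set. The indicator of a subcube has Fourier $\ell_1$ norm one.

\paragraph{Comparison of Theoretical Guarantees.}
Table~\ref{tab:compare} lists the closest bounds that we know. Regression MSR can benefit from interactions, but its guarantee refers to whichever surrogate was learned, and it does not bound that surrogate's error. Fourier set query algorithms \cite{kapralov,gao} estimate a prescribed set of coefficients. Their error is measured against all the energy outside that set, which here is $\sigma_0^2$.

The closest baseline with a sparse benchmark is a routine use of \cite{gl,ccf}: hash the spectrum into $O(k+n/\epsilon)$ buckets, repeat $O(\log(n/\delta))$ times, and take a median for each player. This multiplies the $n/\epsilon$ term by $\log(n/\delta)$. For example, take constant $\epsilon$, $k=\lceil\sqrt n\rceil$ and $\delta=2^{-\sqrt n}$. Both hashing and boosted active regression then use on the order of $n^{3/2}$ evaluations, while Theorem~\ref{thm:upper} uses $O(n)$.

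\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Estimator & Evaluations & Squared error\\
\midrule
Kernel Banzhaf \cite{liu} & $n\log(n/\delta)+n/(\epsilon\delta)$ & $\epsilon\sigma_0^2$\\
Regression MSR \cite{regmsr} & $n/(\epsilon\delta)$ & $\epsilon\|v-\text{surrogate}\|^2$\\
Adalina \cite{adalina} & $n\log(1/\delta)/\epsilon$ & $\epsilon\max_Sv(S)^2$\\
Boosted active regression \cite{chenprice,hsu} & $n\log(1/\delta)/\epsilon$ & $\epsilon\sigma_0^2$\\
Hashing and medians \cite{gl,ccf} & $(n/\epsilon+k)\log(n/\delta)$ & $\epsilon\tau_k^2$\\
Theorem~\ref{thm:upper} & $(n+\log\frac1\epsilon\log\frac1\delta)/\epsilon+k\log(n/\delta)$ & $\epsilon\tau_k^2$\\
\bottomrule
\end{tabular}
\caption{Guarantees that hold with probability $1-\delta$, up to constant factors.}
\label{tab:compare}
\end{table}

\subsection{Matching Lower Bounds}

The bound $m^*$ cannot be improved, even if we allow adaptivity and relax $\tau_k$ to $\sigma_k$.

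\begin{theorem}[Lower Bound]\label{thm:lower}
Let $0\le k\le\delta2^n/n$. Suppose a randomized adaptive algorithm makes at most $m$ evaluations and, for every $v$, satisfies $\|\tph-\ph\|_2^2\le4\epsilon\sigma_k^2$ with probability at least $1-\delta$. Then $m=\Omega(m^*)$.
\end{theorem}

Taking $k=0$ in the two theorems gives the following.

\begin{corollary}
The number of evaluations needed to achieve \eqref{eq:old} with probability $1-\delta$ is
\[
\Theta\Big(\min\Big\{2^n,\ \frac{n+\log(1/\epsilon)\log(1/\delta)}\epsilon\Big\}\Big).
\]
\end{corollary}

The $\Omega(n/\epsilon)$ bound of \cite{chenprice}, which is cited in \cite{liu}, concerns a worst-case design and is not stated for $\bA$. On the cube, Bogdanov and Taschin \cite{bt} proved that learning a linear function with additive regret $\epsilon$ takes $\Omega(n/\sqrt\epsilon)$ non-adaptive queries. The factor $\log(1/\epsilon)$ in our bound arises because a residual can concentrate where many coordinates agree. The same effect produces the logarithm in the level-one inequality \cite{odonnell}.

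\section{Conclusion}

We have determined, up to constant factors, the number of evaluations needed for the Kernel Banzhaf guarantee and for its strengthening to a sparse benchmark. Non-adaptive evaluations are optimal for both.

Our results concern query complexity. We report no experiments and do not claim that the algorithm is practical as stated. Two questions remain: whether the same bound can be attained in time near-linear in $nm^*$, and what the right bound is when $k>\delta2^n/n$.

\appendix

\section{Subspace Banzhaf Approximation Guarantees}\label{app:upper}

We use the parameters of Section~\ref{sec:alg}, including the enlarged $k$. Since $R\ge5$ and $2^R\ge n/\delta$, they satisfy
\begin{equation}\label{eq:params}
kR\ge m_0\ge n/\epsilon,\qquad s\le2kR,\qquad
N_0=k2^{5R}\ge\max\Big\{\frac{n^4}\delta,\ \frac{kn}\delta,\ \frac{kR}{\delta^2},\ 16sn2^L\Big\}.
\end{equation}
For the last entry, $16sn2^L\le32kR\cdot2^{R+1}\le k2^{5R}$.

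Write $\tau=\tau_k$. Let $H$ be a family of at most $k$ sets, each of odd size at least three, that attains $\tau$. Then
\[
f=\ip\theta x+f_H+g,\qquad f_H=\sum_{T\in H}\hat v(T)\chi_T,\qquad\|g\|=\tau,\qquad\E[gx]=0 .
\]
The norm of $g$ on a random subspace need not concentrate, so we truncate $g$ for the analysis. Let $g_1=g\cdot\one[g^2\le\tau^2kR/\delta]$. By Markov's inequality, $g$ and $g_1$ differ on at most a $\delta/(kR)$ fraction of the cube. Each of the $O(kR)$ evaluation points is uniform, because of the shift $z_0$, and the points do not depend on $f$. So with probability $1-O(\delta)$, Steps 1--4 give the same output on $f$ as on
\[
f_1=\ip\theta x+f_H+g_1 .
\]
\emph{For the rest of this appendix the steps are run on $f_1$.} Thus $F(y)=f_1(z_0+My)$, and we put $G(y)=g_1(z_0+My)$. Let $\xi_T=M^\top\one_T$, where $\one_T\in\F^n$ indicates $T$. Then $\chi_T(z_0+My)=\chi_T(z_0)\psi_{\xi_T}(y)$.

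We state one lemma for each step, deduce the theorem, and then prove the lemmas.

\begin{lemma}[Restriction]\label{lem:restrict}
Let $p=1/(16s)$. There is a number $\Lambda=O(\epsilon s)$ such that all of the following hold with probability $1-O(\delta)$ over Step 1.
\begin{enumerate}
\item[(a)] $\E[XX^\top]=\mathbf I$, and $\E\ip uX^4\le3$ for every unit vector $u$.
\item[(b)] For every $T\in H$, the frequency $\xi_T$ is visible and differs from $\xi_{\{1\}},\dots,\xi_{\{n\}}$.
\item[(c)] $\|G\|^2\le2\tau^2$ and $\|\E[GX]\|_2\le2\sqrt\epsilon\,\tau$.
\item[(d)] For every unit vector $u$ and every set $\cA\subseteq\F^d$ of size $pN$, the average of $\ip uX^2$ over $\cA$ is at most $\Lambda$.
\end{enumerate}
\end{lemma}

Note that $pN$ is a positive integer, because $16s\le N$ and both are powers of two. In the next three lemmas we fix an outcome of Step 1 that satisfies (a)--(d), as well as the outcomes of all other earlier steps.

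\begin{lemma}[Peeling]\label{lem:peel}
With probability at least $1-\delta$ over Step 2, we can write $F-h=\ip\beta X+e$ with $\beta\in\Rl^n$ and $\|e\|=O(\|G\|)$.
\end{lemma}

\begin{lemma}[Fitting]\label{lem:fit}
If $F-h=\ip\beta X+e$, then $\|\rho\|\le15\|e\|$ with probability at least $1-2\delta$ over Step 3.
\end{lemma}

\begin{lemma}[Correction]\label{lem:correct}
With probability at least $1-\delta$ over Step 4, $\|\tilde\mu-\E[\rho X]\|_2=O(\sqrt\epsilon\,\|\rho\|)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability $1-O(\delta)$, the conclusions of all four lemmas hold and the runs on $f$ and $f_1$ agree. By (a) and (b), $\E[FX]=\theta+\E[GX]$. By (a) and the definition of $\rho$, also $\E[FX]=\E[hX]+\beta_0+\E[\rho X]$. Comparing the two gives
\[
\tilde\theta-\theta=\big(\tilde\mu-\E[\rho X]\big)+\E[GX].
\]
Property (c) and Lemmas~\ref{lem:peel} and~\ref{lem:fit} give $\|\rho\|=O(\tau)$. So both terms have norm $O(\sqrt\epsilon\,\tau)$.

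Dividing $\epsilon$ and $\delta$ by a large constant yields $\|\tilde\theta-\theta\|_2^2\le\epsilon\tau^2$ with probability $1-\delta$. This changes the evaluation count of Section~\ref{sec:alg} by a constant factor. Fact~\ref{fact:equiv} gives the second form of the bound.
\end{proof}

\subsection{The Restriction}

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
(a) For $T\neq\emptyset$, the vector $M_0^\top\one_T$ is uniform on $\F^{d_0}$. So except with probability $n^4/N_0\le\delta$, we have $\xi_T\neq0$ whenever $1\le|T|\le4$. In that case $X$ has the same moments up to order four as a uniform sign vector.

(b) In the same way, $\xi_T=\xi_{\{i\}}$ for some $T\in H$ and $i\in[n]$ with probability at most $kn/N_0\le\delta$. Visibility is automatic if $J=0$, so suppose $k<n$. For $|T|=t\ge3$ odd, filter $\ell$ passes $\xi_T$ with probability
\[
\tfrac14\E\big[(1-\chi_T(a_\ell))(1-\chi_T(a'_\ell))\big]=\tfrac14\big(1-2\cdot3^{-t}+(-3)^{-t}\big)\ge\tfrac29 ,
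\]
independently over $\ell$. By Hoeffding's inequality, some $\xi_T$ with $T\in H$ is invisible with probability at most $k\exp(-2J/81)\le n\exp(-R)\le\delta$.

(c) The claim is trivial if $\tau=0$. Fix the last $2J$ columns of $M$ and the last $2J$ coordinates of $y$. As the other coordinates of $y$ vary, the $N_0$ points $z_0+My$ are uniform and pairwise independent. Averaging over the fixed coordinates and using Jensen's inequality, we get, for any vector-valued function $q$ on the cube,
\begin{equation}\label{eq:pairwise}
\E_{z_0,M}\big\|\E_yq(z_0+My)-\E q\big\|_2^2\le\E\|q\|_2^2/N_0 .
\end{equation}
For $q=g_1^2$, the right side is at most $\tau^4kR/(\delta N_0)\le\delta\tau^4$. Hence $\|G\|^2\le2\tau^2$ except with probability $\delta$. For $q=g_1x$, it is at most $n\tau^2/N_0\le\delta\epsilon\tau^2$. Hence $\E[GX]$ is within $\sqrt\epsilon\,\tau$ of $\E[g_1x]$ except with probability $\delta$. Finally, by Cauchy--Schwarz,
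\[
\|\E[g_1x]\|_2=\|\E[(g-g_1)x]\|_2\le\sqrt n\;\E|g-g_1|\le\tau\sqrt{n\delta/(kR)}\le\sqrt\epsilon\,\tau .
\]

(d) We use the fact that a large subset of a random linear code contains many independent tuples. This idea goes back to Zyablov and Pinsker \cite{zp}. Call $(y_1,\dots,y_L)$ \emph{generic} if the projections of these points to the first $d_0$ coordinates are affinely independent. Let $W$ be the $L\times n$ matrix with rows $X(y_1),\dots,X(y_L)$. For a fixed generic tuple, the randomness of $(z_0,M_0)$ makes $W$ a uniform sign matrix.

For a unit vector $u$, a uniform sign vector $x$ and a standard Gaussian $\omega$,
\[
\E\exp(\ip ux^2/4)=\E\exp(\omega\ip ux/\sqrt2)\le\E\exp(\omega^2/4)=\sqrt2 .
\]
The unit sphere has a $\frac12$-net of size at most $5^n$, and $\|W\|_{\rm op}\le2\max\|Wu\|_2$ over this net. So $\E\exp(\|W\|_{\rm op}^2/16)\le5^n2^{L/2}$ for each generic tuple. By Markov's inequality, with probability at least $1-\delta$ over Step 1,
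\begin{equation}\label{eq:psi}
\E_{y_1,\dots,y_L\in\F^d}\big[\one[\text{generic}]\exp(\|W\|_{\rm op}^2/16)\big]\le5^n4^L .
\end{equation}

Assume \eqref{eq:psi}, and take any $\cA$ of size $pN$. Now draw $y_1,\dots,y_L$ independently and uniformly from $\cA$. This multiplies the probability of any tuple by at most $p^{-L}$. For $Y=\one[\text{generic}]\,\|W\|_{\rm op}^2$, Jensen's inequality therefore gives
\[
\E Y\le16\ln\E\exp(Y/16)\le16\ln\big(1+5^n(4/p)^L\big).
\]
The projection of each sampled point takes any given value with probability at most $1/(pN_0)$. The affine span of $t$ points has at most $2^{t-1}$ elements. So the tuple fails to be generic with probability at most $2^L/(pN_0)$, which is at most $1/n$ by \eqref{eq:params}. Since $\|W\|_{\rm op}^2\le nL$ always, every unit vector $u$ satisfies
\[
\E_{y\in\cA}\ip u{X(y)}^2=\frac{\E\|Wu\|_2^2}L\le\frac{\E Y+L}L=O\Big(\frac nL+\log(2s)\Big).
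\]
It remains to bound this by $O(\epsilon s)$. From $s\ge m_0/L$ we get $n/L\le\epsilon s$ and $s\ge\log(1/\epsilon)/\epsilon\ge2$. The function $\log(2s)/s$ decreases for $s\ge2$, so $\log(2s)\le3\epsilon s$.
\end{proof}

\subsection{Peeling the Large Interactions}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Let $\cZ=\{\xi_{\{1\}},\dots,\xi_{\{n\}}\}$ if $k<n$, and let $\cZ=\emptyset$ otherwise. Since $a_\ell$ and $a'_\ell$ have disjoint supports, no filter passes a frequency in $\cZ$. Any function with spectrum in $\cZ$ has the form $\ip\beta X$. Let $w$ be the vector of Fourier coefficients of the current $F-h$, with the entries in $\cZ$ set to zero. It suffices to show that $\|w\|_2=O(\|G\|)$ at the end.

Write $w_U$ for the restriction of $w$ to a set $U$, and define
\[
\err_\kappa(w)=\min\big\{\|w_{\cH^c}\|_2:\ \cH\subseteq\mathcal V,\ |\cH|\le\kappa\big\}.
\]
Initially $\err_{4k}(w)\le\|G\|$. To see this when $k<n$, take $\cH=\{\xi_T:T\in H\}$ and use (b). When $k\ge n$, add the $n$ singleton frequencies to $\cH$.

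Consider round $j$, conditioned on the earlier rounds. Let $\alpha=\err_{k_j}(w)$, attained by $\cH$, and put $\Delta=\alpha/\sqrt{2^jk_j}$. We claim that, except with probability $2^{-j-1}\delta$, the updated vector $w'$ satisfies
\begin{equation}\label{eq:round}
\err_{k_j/4}(w')\le(1+4\cdot2^{-j/2})\,\alpha .
\end{equation}
This proves the lemma. Indeed, $\prod_j(1+4\cdot2^{-j/2})$ converges, the last round has $k_j=1$, and $\err_{1/4}(w')=\|w'\|_2$.

\emph{Most medians are accurate.} Fix $\xi\in\mathcal V$ and condition on a filter that passes it. The vote equals
\[
w_\xi+\sum_{\zeta\neq\xi\text{ passed}}w_\zeta\,\psi_{\zeta+\xi}(y_0)\,\one[P^\top(\zeta+\xi)=0].
\]
Each indicator equals one with probability $1/B_j$. So some $\zeta\in\cH$ contributes to the sum with probability at most $k_j/B_j\le1/8$. By orthogonality over $y_0$, the sum of the terms with $\zeta\notin\cH$ has second moment at most $\alpha^2/B_j=\Delta^2/8$. The vote is therefore within $\Delta$ of $w_\xi$ with probability at least $3/4$.

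Score a trial $+1$ if it casts such a vote for $\xi$, $-1$ if it casts any other vote for $\xi$, and $0$ if it casts none. The mean score is at least $\frac19\cdot\frac12=\frac1{18}$. By Hoeffding's inequality, the total score is positive except with probability $\exp(-r_j/648)$. A positive total implies $|\tilde w_\xi-w_\xi|\le\Delta$. Let $\cB=\{\xi\in\mathcal V:|\tilde w_\xi-w_\xi|>\Delta\}$. Markov's inequality gives
\[
\Pr[|\cB|\ge k_j/4]\le4N\exp(-r_j/648)/k_j\le2^{-j-1}\delta .
\]

\emph{Accurate medians imply \eqref{eq:round}.} Suppose $|\cB|<k_j/4$. Then
\[
\err_{k_j/4}(w')\le\|w'_{\cB^c}\|_2\le\sqrt{2k_j}\,\Delta+\|w_{(\cK\cup\cB)^c}\|_2 .
\]
Let $U=\cH\setminus(\cK\cup\cB)$. If $U\ne\emptyset$, then $|\cK|=2k_j$, and so
\[
|\cK\setminus(\cH\cup\cB)|\ge2k_j-(k_j-|U|)-k_j/4\ge|U| .
\]
We can thus match each $\xi\in U$ with a distinct $\xi'\in\cK\setminus(\cH\cup\cB)$. Since $\xi'$ was kept and $\xi$ was not, $|w_\xi|\le|w_{\xi'}|+2\Delta$. Replacing each element of $U$ by its partner turns $(\cK\cup\cB)^c$ into a set disjoint from $\cH$. By the triangle inequality, $\|w_{(\cK\cup\cB)^c}\|_2\le\alpha+2\sqrt{k_j}\,\Delta$. As $\sqrt{k_j}\,\Delta=2^{-j/2}\alpha$, the claim follows.
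\end{proof}

\subsection{Regression on the Subspace}

Both remaining lemmas use the following standard inequality.

\begin{fact}[Uniform Deviation]\label{fact:dev}
Let $Y_1,\dots,Y_q\in\Rl^n$ be i.i.d., and let $\varphi:\Rl\to[0,1]$ be $\lambda$-Lipschitz. With probability at least $1-\exp(-2qt^2)$, every unit vector $u$ satisfies
\[
\frac1q\sum_{b=1}^q\varphi(\ip u{Y_b})\le\E\varphi(\ip u{Y_1})+2\lambda\sqrt{\E\|Y_1\|_2^2/q}+t .
\]
\end{fact}
\begin{proof}
By symmetrization and contraction \cite[Chapter 11]{blm}, the expected supremum of the empirical mean minus the true mean is at most $\frac{2\lambda}q\E\|\sum_b\varsigma_bY_b\|_2$, where the $\varsigma_b$ are independent random signs. This is at most $2\lambda\sqrt{\E\|Y_1\|_2^2/q}$. Changing one $Y_b$ changes the supremum by at most $1/q$, so the bounded differences inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
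We first bound the design from below, as in \cite{km}. Fix $K/2$ blocks. They contain $q=Ks_0/2\ge2400(n+L)$ points. The function $\varphi(a)=1-\min\{a^2,3\}/3$ is $2$-Lipschitz. Since $\min\{a^2,3\}\ge a^2-a^4/12$, property (a) gives $\E\varphi(\ip uX)\le3/4$.

Apply Fact~\ref{fact:dev} with $t=1/12$, noting that $4\sqrt{n/q}\le1/12$. Except with probability $\exp(-33L)$, the empirical mean of $\varphi(\ip uX)$ is at most $11/12$ for every unit $u$. The empirical mean of $\ip uX^2$ is then at least $1/4$. By a union bound over at most $2^{32L}$ choices, this holds for every set of $K/2$ blocks, except with probability $\delta$.

Call a block \emph{quiet} if its average of $e^2$ is at most $8\|e\|^2$. Each block is quiet with probability at least $7/8$. By Hoeffding's inequality, there is a set of $3K/4$ quiet blocks except with probability $\exp(-L)\le\delta$. On that set $\beta$ has total squared loss at most $6Ks_0\|e\|^2$. The loss of $\beta_0$ on the set chosen in Step 3 is no larger. The two sets share at least $K/2$ blocks, and the triangle inequality on those blocks gives
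\[
\sqrt{Ks_0/8}\;\|\beta_0-\beta\|_2\le2\sqrt{6Ks_0}\;\|e\| .
\]
So $\|\beta_0-\beta\|_2\le14\|e\|$. By (a), $\|\rho\|\le\|e\|+\|\beta_0-\beta\|_2\le15\|e\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
The claim is trivial if $\rho=0$. Let $\mu=\E[\rho X]$ and
\[
r=\|\rho\|\max\big\{10\sqrt{\Lambda/s},\ 32\sqrt\epsilon\big\}=O(\sqrt\epsilon\,\|\rho\|).
\]
Fix a unit vector $u$, and let $\cA$ contain the $pN$ points with the largest $|\ip uX|$. By (d), $\ip uX^2\le\Lambda$ outside $\cA$, and $\E[\ip uX^2\one_\cA]\le p\Lambda$. So $Y=\rho\ip uX\one_{\cA^c}$ satisfies
\[
\E Y^2\le\Lambda\|\rho\|^2,\qquad|\E Y-\ip u\mu|\le\|\rho\|\sqrt{p\Lambda}\le\|\rho\|\sqrt{\Lambda/s} .
\]
A block meets $\cA$ with probability at most $sp=1/16$. By Chebyshev's inequality, its average of $Y$ exceeds $\E Y+4\|\rho\|\sqrt{\Lambda/s}$ with probability at most $1/16$. Hence $\Pr[\ip u{Z_b-\mu}>r/2]\le1/8$.

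Let $\varphi$ be $0$ below $r/2$, $1$ above $r$, and linear in between. Apply Fact~\ref{fact:dev} to the vectors $Z_b-\mu$ with $t=1/8$. We have $\E\|Z_b-\mu\|_2^2\le n\|\rho\|^2/s$ and $sK\ge n/\epsilon$, so the middle term is at most $4\sqrt\epsilon\|\rho\|/r\le1/8$. Except with probability $\exp(-L)\le\delta$, we conclude that
\begin{equation}\label{eq:majority}
\big|\{b:\ip u{Z_b-\mu}>r\}\big|\le3K/8\qquad\text{for every unit vector }u .
\end{equation}

If $\mu$ were farther than $r$ from the convex hull of some $K/2$ of the $Z_b$, a separating direction would violate \eqref{eq:majority}. So $\Phi(\tilde\mu)\le\Phi(\mu)\le r$. Now let $u$ be a unit vector with $\ip u{\tilde\mu-\mu}=\|\tilde\mu-\mu\|_2$. By \eqref{eq:majority}, some $K/2$ of the $Z_b$ lie in the halfspace $\{\nu:\ip u{\nu-\mu}\le r\}$. The point $\tilde\mu$ is within $r$ of their convex hull. Therefore $\|\tilde\mu-\mu\|_2\le2r$.
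\end{proof}

\section{Lower Bounds}\label{app:lower}

In this appendix $k$ has its original value. Fix an algorithm as in Theorem~\ref{thm:lower} and put $\tilde\theta=\tph/2$. Success means $\|\tilde\theta-\theta\|_2^2\le\epsilon\sigma_k^2$, which is at most $\epsilon\sigma_0^2$. Linear games must be solved exactly, so $m\ge1$. We may assume that $m\le2^n$ and that the algorithm makes exactly $m$ distinct queries.

Call a setting of the algorithm's random coins \emph{null} if it outputs $0$ on the zero game. The coins are null with probability at least $1-\delta$. For null coins, let $Q$ be the set queried on the zero game. The output is then $0$ on every game that vanishes on $Q$. We will also use
\begin{equation}\label{eq:delta}
\frac{1-\delta}{4\delta}\ge\delta^{-1/3}\qquad\text{for }0<\delta\le1/10 .
\end{equation}
Theorem~\ref{thm:lower} follows by taking the largest of the next three bounds, or of the first two when $k=0$. The first is the usual Gaussian argument, as in \cite{chenprice}, carried out on the cube.

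\begin{lemma}[Accuracy]\label{lem:lb1}
$m=\Omega(\min\{2^n,n/\epsilon\})$.
\end{lemma}
\begin{proof}
Let $v=\ip\beta x+\zeta$, where $\beta\sim\mathcal N(0,\mathbf I/m)$ and the $2^n$ values of $\zeta$ are independent standard Gaussians. Then $\E\sigma_0^2\le1$ and $\E\|\theta-\beta\|_2^2=n2^{-n}$. By the guarantee and two applications of Markov's inequality, with probability at least $0.7$,
\[
\|\tilde\theta-\beta\|_2^2\le a^2:=20(\epsilon+n2^{-n}).
\]
Let $x^{(1)},\dots,x^{(m)}$ be the queried sign vectors. Each is determined by the coins and the earlier answers. So given the coins and all answers, $\beta$ is Gaussian with precision matrix $m\mathbf I+\sum_jx^{(j)}x^{(j)\top}$. This matrix has trace $2mn$, and hence determinant at most $(2m)^n$. The posterior density is therefore at most $(m/\pi)^{n/2}$.

A ball of radius $a$ has volume at most $(2\pi\mathrm ea^2/n)^{n/2}$. It follows that $(2\mathrm ema^2/n)^{n/2}\ge0.7$. As $n\ge2$, we get $40\mathrm em(\epsilon/n+2^{-n})\ge0.7$.
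\end{proof}

\begin{lemma}[Confidence]
$m=\Omega(\min\{2^n,\log(1/\epsilon)\log(1/\delta)/\epsilon\})$.
\end{lemma}
\begin{proof}
Assume $m\le2^n/8$. Let $t$ be the largest integer in $[n]$ with $t2^{-t}\ge\epsilon$. It exists because $\epsilon\le1/2$. Draw $\omega\in\{\pm1\}^t$ uniformly, and let $\cC$ be the set of points with $(x_1,\dots,x_t)=\pm\omega$. Its density is $c=2^{1-t}$. Form $\cA$ by deleting each point of $\cC$ independently with probability $1/8$, and set $v=x_1\one_\cA$.

If $\cA$ has density $a$, then $|\theta_i|=a$ for $i\le t$, and $\sigma_0^2\le a$. When $a>c/2$ we have $\|\theta\|_2^2\ge ta^2>\epsilon a$, so the output $0$ is a failure.

Fix null coins. With probability at least $1/2$ we have $|Q\cap\cC|\le2mc\le|\cC|/4$. Given such a $\cC$, all points of $Q\cap\cC$ are deleted with probability at least $8^{-2mc}$. Independently, fewer than $|\cC|/4$ other points are deleted with probability at least $1/2$. On these events the output is $0$ and $a>c/2$. Therefore
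\[
\delta\ge\tfrac{1-\delta}4\,8^{-2mc},
\]
and \eqref{eq:delta} gives $m=\Omega(2^t\log(1/\delta))$. If $t=n$, we are done. Otherwise $2^{t+1}>(t+1)/\epsilon$. This implies $t+1>\log(1/\epsilon)$, and so $2^{t+1}>\log(1/\epsilon)/\epsilon$.
\end{proof}

The last bound hides one player's effect on a random affine subspace. Indicators of subspaces are a standard hard instance for Fourier-sparse learning \cite{hr}. Here we must also handle an algorithm that finds points of the subspace and adapts to them.

\begin{lemma}[Interactions]
If $1\le k\le\delta2^n/n$, then $m=\Omega(k\log(n/\delta))$.
\end{lemma}
\begin{proof}
Let $c=\lfloor\log k\rfloor$. Draw $i\in[n]$, $P\in\F^{c\times n}$ and $w\in\F^c$ uniformly and independently. Put $V=\{z:Pz=w\}$ and
\[
v(z)=x_i\,\one_V(z)=2^{-c}\sum_{a\in\F^c}(-1)^{a\cdot w}(-1)^{(\mathbf e_i+P^\top a)\cdot z},
\]
where $\mathbf e_i$ is the $i$th unit vector. This game has at most $k$ nonzero Fourier coefficients. So $\sigma_k=0$, and a successful output is exact. For $a\neq0$, the frequency $\mathbf e_i+P^\top a$ is uniform. Except with probability $kn2^{-n}\le\delta$, none of these frequencies is a singleton, and then $\theta=2^{-c}\mathbf e_i$. Hence
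\begin{equation}\label{eq:identify}
\Pr[\tilde\theta=2^{-c}\mathbf e_i]\ge1-2\delta .
\end{equation}

\emph{The term $k\log n$.} Fix the coins. Call a query a \emph{discovery} if it lies in $V$ but outside the affine span of the earlier discoveries. The answer to a discovery is $\pm1$. A query inside that span is the sum of an odd number of earlier discoveries, so it lies in $V$ and its answer is the product of theirs. Every other query has answer $0$. Thus the whole run is determined by its \emph{record}, which lists the positions of the discoveries and their answers.

There are at most $\binom mt2^t$ records with $t$ discoveries. Each possible record fixes $t$ affinely independent points and an output. These points all lie in $V$ with probability $2^{-ct}$. Independently, the fixed output equals $2^{-c}\mathbf e_i$ with probability at most $1/n$. Summing over records and averaging over the coins, \eqref{eq:identify} gives
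\[
0.8\le\frac1n\sum_{t=0}^m\binom mt2^t2^{-ct}\le\frac1n\exp(2^{1-c}m).
\]
So $m\ge2^{c-1}\ln(0.8n)=\Omega(k\log n)$.

\emph{The term $k\log(1/\delta)$.} The hypothesis implies $\log(1/\delta)\le n$, so Lemma~\ref{lem:lb1} covers $k=1$. Suppose $c\ge1$ and fix null coins. With probability at least $1/2$, at most $4m2^{-c}$ points of $Q$ satisfy the first $c-1$ equations defining $V$. Requiring all of these points to violate the last equation is a linear system in the last row of $(P,w)$. The system is consistent, since the equation $0=1$ is violated everywhere. It therefore holds with probability at least $2^{-4m/2^c}$.

In that event $v$ vanishes on $Q$ and the output is $0$. By \eqref{eq:identify},
\[
2\delta\ge\tfrac{1-\delta}2\,2^{-4m/2^c},
\]
and \eqref{eq:delta} gives $m=\Omega(k\log(1/\delta))$.
\end{proof}

\end{document}
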